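# Approximation of Dynamical Systems by Recurrent Neural Networks with Prescribed Wiring

Claude

*Autonomous unpublished manuscript*

**Abstract**—*Given a continuous vector field pointing into a ball, and a tolerance, we prove that there is a number $r$ with the following property. Every strongly connected directed graph with at least $r$ more edges than vertices is the hidden wiring of a continuous time recurrent network whose output units follow approximate solutions of the vector field for all time. The output function may be any nonaffine $C^2$-function. The weights (of either sign), time constants and constant inputs are free parameters. In this model, finite time trajectories can therefore be approximated on every sufficiently large connected graph with two-way connections, including chains and stars. The proof shows that one neuron in feedback with a linear filter suffices, if the state is encoded in the powers of its oscillations. For output functions with positive derivative, the all-time statement fails on directed rings of every size.*

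**Keywords**—Approximation, Continuous time recurrent neural network, Wiring diagram, Strongly connected graph, Amplitude equation, Single neuron.

## 1. INTRODUCTION

A recurrent network is specified by its wiring and by its parameters. Funahashi and Nakamura (1993) showed that, when both can be chosen, continuous time networks approximate the finite time trajectories of any dynamical system. They converted a feedforward approximation of the vector field (Funahashi, 1989) into a network whose hidden units are, in general, all connected to one another. In a nervous system or an analog circuit, however, the wiring is sparse and is given in advance. The capability problem for such a network is to decide what its own wiring allows.

Some wirings are known to restrict the dynamics. Hirsch (1989) gave structural conditions for convergence. Smillie (1984) proved convergence for cooperative or competitive chains, and Mallet-Paret and Smith (1990) proved a Poincaré–Bendixson theorem for rings. Talpir and Schneidman (2026) studied numerically how wiring affects what a network can compute.

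In the positive direction, Vakulenko (2002) realized all structurally stable dynamics in Hopfield networks, following the realization method of Poláčik (1991). Vakulenko and Radulescu (2011) did so with one hub for each state variable and many satellites attached to the hubs. These authors obtain attracting invariant manifolds, which we do not, but their wiring is designed for the proof.

There are also results on systems with few nonlinear elements. Stelzer and Yanchuk (2020) emulate networks by one delay equation with externally modulated coefficients. Magen, Joshi, and Vardi (2026) simulate neural network computations by one autoregressive neuron in discrete time. Baird (1989) programmed networks through Hopf amplitude equations. Choi and LeBlanc (2005) realized such equations in scalar delay equations whose nonlinearity depends on several delayed values.

We prove that, when time constants, constant inputs and signed weights are free, it is enough for the wiring to be strongly connected and to have sufficiently many more connections than units. No other property of the graph is used. We know of no earlier approximation theorem of this kind. The feedforward approximation theorem plays no part in the proof. We first show that one neuron and a time-invariant linear filter can simulate the given system, and then find the required filter inside every such graph.

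## 2. RECURRENT NEURAL NETWORKS WITH PRESCRIBED WIRING

A *graph* $G=(V,E)$ is a finite directed graph without loops or repeated edges. Two opposite edges are allowed. A *network wired by $G$*, with $n$ output units, is a system

$$\dot h_i=-\frac{h_i}{\tau_i}+\sum_{j\to i}w_{ij}\sigma(h_j)+I_i\qquad(i\in V),\tag{1}$$

$$\dot u_a=-\frac{u_a}{\tau'_a}+\sum_{j\in V}w'_{aj}\sigma(h_j)+I'_a\qquad(a=1,\dots,n).\tag{2}$$

The time constants are positive, the inputs are constant, and $w_{ij}\ne0$ for every edge $j\to i$. The output units send no connections, so all feedback takes place in $G$.

This is the general model of Funahashi and Nakamura (1993), whose theorems concern the case of a common time constant and no inputs. We use individual time constants. With a common one, the leaves of a star would be asymptotically affine functions of a single variable.

Throughout, the output function $\sigma:\mathbf R\to\mathbf R$ is $C^2$ and not affine. The logistic function is an example.

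The *excess* of $G$ is $|E|-|V|$. A strongly connected graph with at least two vertices has excess zero if it is a *ring* (a directed cycle), and positive excess otherwise.

## 3. APPROXIMATE REALIZATION THEOREMS

Let $B\subset\mathbf R^n$ be a closed ball centered at the origin. A continuous mapping $F:B\to\mathbf R^n$ is *inward* if $x\cdot F(x)<0$ on the boundary of $B$.

**THEOREM 1.** *Let $F$ be inward and $\varepsilon>0$. There is an integer $r$ such that the following holds for every graph $G$ containing a strongly connected subgraph of excess at least $r$.*

*There exist a network wired by $G$, a compact set $U$ of its states with nonempty interior, a $C^1$-mapping $\pi$ defined near $U$ with $\pi(U)=B$, and a continuous mapping $\iota:B\to U$ with $\pi\circ\iota=\mathrm{id}$. Every solution $v(t)=(h(t),u(t))$ starting in $U$ remains in $U$, and $x(t)=\pi(v(t))$ satisfies*

$$|\dot x(t)-F(x(t))|<\varepsilon,\qquad |u(t)-x(t)|<\varepsilon\qquad\text{for all }t\ge0.\tag{3}$$

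*The same $U,\pi,\iota$ serve for all nearby values of the network parameters. If $F$ is a polynomial, $r$ can be chosen to depend only on $n$ and the degree of $F$.*

Inequality (3) bounds the error in the differential equation for all time. It does not say that the output stays near one exact trajectory forever. For Lipschitz $F$, it gives closeness to an exact trajectory on every time window of a fixed length. In particular, we obtain the following.

**COROLLARY 1.** *Let $O\subset\mathbf R^n$ be open and $F:O\to\mathbf R^n$ be $C^1$. Suppose that the solutions of $\dot x=F(x)$ starting in a set $K$ remain in one compact subset of $O$ for $0\le t\le T$. For every $\varepsilon>0$ there is an $r$ such that every strongly connected graph of excess at least $r$ wires a network with*

$$\max_{0\le t\le T}|x(t)-u(t)|<\varepsilon$$

*for all these solutions, the initial state of the network depending continuously on $x(0)$. The same approximation holds for any one continuous curve $x:[0,T]\to\mathbf R^n$.*

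A connected graph on $m$ vertices with all connections two-way has excess at least $m-2$. A strongly connected graph in which every vertex receives at least two edges has excess at least $m$. The results thus apply to all sufficiently large graphs of either kind.

The next theorem is the source of Theorem 1. We call a polynomial or a matrix *stable* if all its roots or eigenvalues have negative real parts.

**THEOREM 2.** *Let $F$ be inward and $\varepsilon>0$. There are a stable real polynomial $Q$ and a constant $I$ such that the scalar equation*

$$Q(d/dt)\,y=\sigma(y)+I,\tag{4}$$

*with state $v=(y,\dot y,\dots)$, has $U,\pi,\iota$ as in Theorem 1. Here the output in (3) is $u_a=|\ell_a(v)|^2-c$, where the $\ell_a$ are complex-valued affine functions and $c$ is a constant.*

The excess in Theorem 1 cannot be replaced by the number of units.

**THEOREM 3.** *Suppose that $\sigma'>0$. There are a smooth inward $F$ in dimension three and an $\varepsilon>0$ for which no network wired by a ring satisfies the conclusion of Theorem 1, even if arbitrary self-connections of the hidden units are added.*

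## 4. PRELIMINARY 1

Fix an inward $F$ and $\varepsilon>0$. Let $\Psi$ be a continuous vector field on an open set $\Omega$. A *model* for $\Psi$ is a triple $(U,\pi,\iota)$ with the following properties.

* **(M1)** $U=\{v\in\Omega:g_1(v)\le0,\dots,g_l(v)\le0\}$ is compact, the $g_j$ are $C^1$, and $Dg_j\cdot\Psi<0$ at the points of $U$ where $g_j=0$.
* **(M2)** $\pi:\Omega\to\mathbf R^n$ is $C^1$, $\pi(U)\subset B$, $\iota:B\to U$ is continuous, and $\pi\circ\iota=\mathrm{id}$.
* **(M3)** $|D\pi\cdot\Psi-F\circ\pi|<\varepsilon$ on $U$.
* **(M4)** If the system has output variables $u$, then $|u-\pi|<\varepsilon$ on $U$.

We may always shrink $\Omega$ to a neighborhood of $U$. By (M1), a solution starting in $U$ enters its interior at once and never leaves $U$.

We say that a system *simulates* $F$ if a positive multiple of its vector field has a model. Positive multiples of (1)–(2) are again of that form. For Theorem 1 it therefore suffices to find a network which simulates $F$.

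**LEMMA 1.** *A model for $\Psi$ is a model for every continuous vector field sufficiently close to $\Psi$ uniformly on $U$. Models are transported by $C^1$ changes of coordinates which preserve the output variables.*

*Proof.* The conditions involving $\Psi$ are strict inequalities on compact sets, and they do not depend on coordinates. Q.E.D.

We need an elementary form of the classical elimination of fast variables.

**LEMMA 2.** *Let $(U,\pi,\iota)$ be a model for $\Psi$, and let $H$ be a $C^1$-mapping on $\Omega$. Consider continuous systems*

$$\dot v=X_\Lambda(v,w),\qquad \dot w=\Lambda Y_\Lambda(v,w).$$

*Suppose that $X_\Lambda\to X$ and $Y_\Lambda\to Y$ as $\Lambda\to\infty$, uniformly for $v\in U$ and $|w-H(v)|\le c_0$, and that $X(v,H(v))=\Psi(v)$. Suppose also that, for a positive definite matrix $S$,*

$$(w-H(v))^{T}S\,Y(v,w)<0\qquad(v\in U,\ 0<|w-H(v)|\le c_0).\tag{5}$$

*Then, for each small $c>0$ and all sufficiently large $\Lambda$, the system has the model*

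$$U'=\{(v,w):v\in U,\ (w-H(v))^TS(w-H(v))\le c^2\},\quad \pi'(v,w)=\pi(v),\quad \iota'=(\iota,H\circ\iota).$$

*If $H=0$ and $X_\Lambda,Y_\Lambda$ do not depend on $\Lambda$, every $\Lambda>0$ will do.*

*Proof.* For small $c$ and large $\Lambda$, $X_\Lambda(v,w)$ is uniformly close to $\Psi(v)$ on $U'$, so the old inequalities persist. The derivative of the new quadratic function is

$$2\Lambda(w-H)^TSY_\Lambda-2(w-H)^TS\,DH\,X_\Lambda .$$

On the new part of the boundary, the first term tends uniformly to $-\infty$ by (5), while the second is bounded. If $H=0$, the second term vanishes. Q.E.D.

By Lyapunov's theorem, (5) holds for some $S$ when $Y=A(w-H(v))$ with $A$ stable.

## 5. PRELIMINARY 2

Let $\mathcal K\subset\mathbf Z^d\setminus\{0\}$ be finite, with $\mathcal K=-\mathcal K$. An *amplitude system* is a system

$$\dot z_k=\mu_kz_k+\rho_kN_k(z),\qquad N_k(z)=\sum_{k'+k''=k}z_{k'}z_{k''}\qquad(k\in\mathcal K).\tag{6}$$

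The sum is over ordered pairs in $\mathcal K$. The quantities $z_k,\mu_k,\rho_k$ are complex and are conjugated when $k$ is replaced by $-k$. The system commutes with the torus action $z_k\mapsto e^{\mathrm i k\cdot\vartheta}z_k$, $\vartheta\in\mathbf R^d$.

The $N_k$ are Fourier coefficients of the square of a single signal, so one nonlinearity can produce all of them. The difficulty is that the products within $N_k$ cannot be weighted separately.

**LEMMA 3.** *There is an amplitude system with $\operatorname{Re}\rho_k>0$ for all $k$ which has a model with torus-invariant functions $g_j$ and*

$$\pi_a(z)=(|z_{e_a}|^2-1)/\eta\qquad(a=1,\dots,n).\tag{7}$$

*Here $\eta>0$ and the $e_a$ are unit vectors of $\mathbf Z^d$. If $F$ is a polynomial, $|\mathcal K|$ is bounded in terms of $n$ and its degree.*

*Proof.*

*Step 1.* We first lower the degree by fast variables, a device familiar from chemical kinetics (Korzukhin, 1967).

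Take a polynomial field close to $F$ on $B$, or $F$ itself if it is a polynomial. It has the model $(B,\mathrm{id},\mathrm{id})$. Write $v_a=x_a$ for $a\le n$. If a monomial $x_a\,m(x)$ of degree at least two occurs in an equation, replace that occurrence by $v_jv_l$, where $v_j,v_l$ are new variables with

$$\dot v_j=\Lambda(x_a-v_j),\qquad \dot v_l=\Lambda(m(x)-v_l).$$

By Lemma 2, the new system has a model for large $\Lambda$. The sum of $(\text{degree}-1)$ over all occurrences of nonconstant monomials in $x$ has decreased. The process therefore ends, with variables $v_1,\dots,v_d$.

The indices are divided into *blocks*: the singletons $\{1\},\dots,\{n\}$ and the new pairs $\{j,l\}$. Let $\mathcal S$ consist of all $d$ singletons and all these pairs. Call $(a,S)$ *admissible* if $S=\{a\}$, or if $S\in\mathcal S$ lies in a block not containing $a$. With $v_S=\prod_{j\in S}v_j$, each $\dot v_a$ is an affine combination of the $v_S$ with $(a,S)$ admissible.

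Multiply the $a$-th right-hand side by $r_a=1+\eta v_a$. For small $\eta>0$, Lemma 1 applies, and $r_a>0$ near $U$. In the coordinates $r_a$, we have a model for a system

$$\dot r_a=r_a\Big(\alpha_a+\sum_{S}\beta_{aS}\,r_S\Big),\tag{8}$$

where $\beta_{aS}=0$ unless $(a,S)$ is admissible. Its projection is $\pi_a=(r_a-1)/\eta$.

*Step 2.* Put $e_S=\sum_{j\in S}e_j$, and call the vectors $\pm e_S$ ($S\in\mathcal S$) *carriers*. The *gates* are the vectors $\pm2e_a$, and the vectors $\pm e_S\pm e_{S'}$ with $S,S'$ in different blocks. Let $\mathcal K$ consist of the carriers and the gates. Write $z_S=z_{e_S}$ and $z_a=z_{e_a}$.

Each carrier is supported in one block. Hence no gate is a carrier, and each gate is a sum of two carriers in exactly one way, up to order.

Let $N_k^0$ be the part of $N_k$ which involves only carriers. Then $N^0_{e_a}=0$ for $a\le n$, and for each pair $S=\{j,l\}$,

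$$N^0_{e_S}=2z_jz_l,\qquad N^0_{e_j}=2z_S\bar z_l .\tag{9}$$

To each gate $k$ assign a purely imaginary number $c_k$, with $c_{-k}=-c_k$. Define

$$\Gamma_{SS'}=4\,(c_{e_S+e_{S'}}+c_{e_S-e_{S'}})$$

for $S,S'$ in different blocks. Put $\Gamma_{\{a\}\{a\}}=2c_{2e_a}$, and let all other entries be zero. Interchanging $S$ and $S'$ changes the sign of $c_{e_S-e_{S'}}$ only. So $\Gamma_{SS'}$ and $\Gamma_{S'S}$ can be prescribed independently, and we choose the $c_k$ so that

$$\Gamma_{\{a\}S'}=-\tfrac{\mathrm i}{2}\beta_{aS'},\qquad \Gamma_{SS'}=0\ \text{ whenever $S$ is a pair}.\tag{10}$$

This cancellation of two coupling paths in one direction resembles the design of nonreciprocal amplifiers (Metelmann & Clerk, 2015).

*Step 3.* For a gate $k$, write $z_k=\gamma\hat z_k$, where $\gamma>0$ is small. Consider the amplitude system

$$\dot z_a=\tfrac12\gamma\alpha_az_a+\mathrm iN_{e_a},\qquad \dot z_S=\Lambda\big(\tfrac12N_{e_S}-z_S\big),\qquad \dot{\hat z}_k=\Lambda(c_kN_k-\hat z_k),\tag{11}$$

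where $a\le d$, $S$ runs over the pairs, and $k$ runs over the gates. The fast variables are $w=(z_S,\hat z_k)$.

At $\gamma=0$, the fast field has a unique zero, given by $z_S=z_jz_l$ and $\hat z_k=c_kN_k^0$. Its derivative in $w$ is block triangular, with diagonal blocks $-I$. Let $(z_1,\dots,z_d)$ range over a fixed large ball. Then this derivative is uniformly negative definite with respect to the form $\sum|z_S|^2+b\sum|\hat z_k|^2$, provided that $b>0$ is small.

For small $\gamma$, the implicit function theorem gives a nearby zero $w=H_\gamma(z_1,\dots,z_d)$, smooth in all its arguments, and (5) holds with the same form. By uniqueness, $H_\gamma$ commutes with the torus action.

On $w=H_\gamma$ we have $\hat z_k=c_kN_k^0+O(\gamma)$. Let $k\ne e_S$ be a carrier for which $e_S+k$ is a gate. The contribution of this gate to $N_{e_S}$ is

$$2z_{e_S+k}\bar z_k=4\gamma\,c_{e_S+k}|z_k|^2z_S+O(\gamma^2).$$

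For $k=e_S=e_a$, the factor 4 becomes 2. Products of two gates are $O(\gamma^2)$. Therefore, for every $S\in\mathcal S$,

$$N_{e_S}=N^0_{e_S}+\gamma z_S\sum_{S'}\Gamma_{SS'}|z_{S'}|^2+O(\gamma^2).\tag{12}$$

For a pair $S=\{j,l\}$, eqns (9), (10) and (12) give $z_S=z_jz_l+O(\gamma^2)$. By (9), each $\bar z_aN^0_{e_a}$ is then real up to $O(\gamma^2)$. Setting $r_a=|z_a|^2$, we find on $w=H_\gamma$ that

$$\dot r_a=\gamma\alpha_ar_a+2\operatorname{Re}(\mathrm i\bar z_aN_{e_a})=\gamma\,r_a\Big(\alpha_a+\sum_S\beta_{aS}r_S\Big)+O(\gamma^2).$$

Thus, for small $\gamma$, the reduced system divided by $\gamma$ has a model. Its functions $g_j$ and $\pi$ are those of (8) composed with $r_a=|z_a|^2$, and its section is obtained by taking $z_a=\sqrt{r_a}$.

Fix such a $\gamma$. For large $\Lambda$, Lemma 2 gives a model for (11) divided by $\gamma$, with invariant defining functions. The coefficients $\rho_k$ of this system are positive or purely imaginary (possibly zero). Add a small positive number to each of them and apply Lemma 1. Q.E.D.

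We now produce (6) with one neuron. Since $\sigma$ is not affine, there is a $\theta$ with $\sigma'(\theta)\sigma''(\theta)\ne0$. Put $c_\sigma=2\sigma'(\theta)/\sigma''(\theta)$, $f_0(y)=y$, and

$$f_\delta(y)=\frac{\sigma(\theta+c_\sigma\delta y)-\sigma(\theta)}{c_\sigma\delta\,\sigma'(\theta)}=y+\delta\,\nu_\delta(y)\qquad(\delta>0).\tag{13}$$

By Taylor's theorem, $\nu_\delta(y)\to y^2$ locally uniformly as $\delta\to0$. From now on, $M=|\mathcal K|/2$ and $\partial=d/dt$.

**LEMMA 4.** *For each of the three arrangements below, some system*

$$\dot y=-\lambda_0y+\kappa'\xi,\qquad Q_2(\partial)\xi=f(y),\qquad \dot u_a=-\lambda u_a+\sum_{j=1}^MA_{aj}y_j^2+A_{a0}\tag{14}$$

*simulates $F$. Here $f$ is one of the functions (13), $\lambda$ and $\kappa'$ are positive, $\lambda_0,\dots,\lambda_M$ are distinct and positive, and $Q_2(s)=Q_1(s)\prod_{j=1}^M(s+\lambda_j)$, with $Q_1$ real, monic and stable of degree $8M$. The variables $y_j$, called taps, are arranged as follows.*

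* *Inner taps. The second equation of (14) is written as the cascade*
$$\dot y_1=-\lambda_1y_1+f(y),\qquad \dot y_j=-\lambda_jy_j+y_{j-1}\ \ (j\ge2),\qquad Q_1(\partial)\xi=y_M.$$
* *Series taps. The $y_j$ obey the same equations, but are additional variables which do not act on $\xi$.*
* *Parallel taps. The $y_j$ are additional variables with $\dot y_j=-\lambda_jy_j+\xi$.*

*Proof.*

*Step 1.* Take the system of Lemma 3 and append $\dot u=\Lambda_0(\pi(z)-u)$. By Lemma 2, for large $\Lambda_0$ the resulting field $\Phi$ has a model with invariant defining functions which also satisfies (M4).

Choose $\omega\in\mathbf R^d$ with rationally independent entries. The numbers $\omega_k=k\cdot\omega$ are distinct and nonzero. Define

$$P_\delta(s)=L^3\prod_{j=0}^M(s+j+1)\prod_{k\in\mathcal K}\Big(s-\mathrm i\omega_k+\frac{\zeta_k}{L}\Big)^3\prod_{k\in\mathcal K}(s-\mathrm i\omega_k-\delta\mu_k).\tag{15}$$

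As $L\to\infty$,

$$P_0'(\mathrm i\omega_k)\to\zeta_k^3\prod_{j=0}^M(\mathrm i\omega_k+j+1)\prod_{k'\ne k}(\mathrm i\omega_k-\mathrm i\omega_{k'})^4.$$

Every nonzero complex number has a cube root with positive real part. So we can choose the $\zeta_k$, with $\operatorname{Re}\zeta_k>0$ and $\zeta_{-k}=\bar\zeta_k$, to make this limit equal to $1/\rho_k$. Then $P_\delta$ is real. Fix a large $L$. By Lemma 1, we may change the $\rho_k$ slightly so that $\rho_k=1/P_0'(\mathrm i\omega_k)$ exactly, still with $\operatorname{Re}\rho_k>0$.

For small $\kappa>0$, the root of $P_0+\kappa$ near $\mathrm i\omega_k$ is $\mathrm i\omega_k-\kappa\rho_k+O(\kappa^2)$. The other roots of $P_0$ already have negative real parts, so $P_0+\kappa$ is stable. It also has simple real roots near $-1,\dots,-(M+1)$. Fix $\kappa$. For all small $\delta\ge0$ we then have

$$P_\delta(s)+\kappa=L^3(s+\lambda_0)Q_2(s),$$

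where $Q_2$ has the required form and all coefficients are continuous in $\delta$.

Take $\kappa'=\kappa/L^3$ and $f=f_{\delta/\kappa}$, and write $\nu=\nu_{\delta/\kappa}$. The first two equations of (14) become

$$P_\delta(\partial)\,y=\delta\,\nu(y).\tag{16}$$

*Step 2.* In each arrangement, the variables other than $u$ form a linear system forced by $\delta\nu(y)$, and the transfer function from this forcing to $y$ is $1/P_\delta$. Its matrix has the simple eigenvalues $p_k=\mathrm i\omega_k+\delta\mu_k$. The other eigenvalues stay in a compact subset of the open left half-plane.

Let $z_k$ be the $y$-component of the spectral projection of the state for $p_k$. This is a coordinate on that eigenline, because $1/P_\delta$ has a nonzero residue at $p_k$. Let $w$ be linear coordinates on the remaining spectral subspace, chosen continuously in $\delta$. On bounded sets we have

$$\dot z_k=p_kz_k+\frac{\delta\,\nu(y)}{P_\delta'(p_k)},\qquad \dot w=Aw+O(\delta),\tag{17}$$

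with $A$ stable, and

$$y=\sum_kz_k+O(|w|),\qquad y_j=\sum_kT_j(\mathrm i\omega_k)z_k+O(|w|+\delta).$$

For inner and series taps, $T_j(s)=\prod_{l=1}^j(s+\lambda_l)^{-1}$. For parallel taps, $T_j(s)=(s+\lambda_0)/(\kappa'(s+\lambda_j))$. The rates are taken at $\delta=0$.

At $w=0$ and $\delta=0$, the torus-invariant part of $y_j^2$ is $2\sum_{\omega_k>0}|T_j(\mathrm i\omega_k)|^2|z_k|^2$. The $M\times M$ matrix $(|T_j(\mathrm i\omega_k)|^2)$ in this expression is invertible. Indeed, a nontrivial linear combination of the functions $|T_j(\mathrm ix)|^2$ is a positive factor times a nonzero polynomial in $x^2$ of degree less than $M$. It cannot vanish at $M$ distinct values of $x^2$.

We can therefore choose real numbers $A'_{aj}$ so that the invariant part of $\sum_jA'_{aj}y_j^2$ is $|z_{e_a}|^2/\eta$. As the output equation we take

$$\dot u_a=\delta\Lambda_0\Big(\sum_jA'_{aj}y_j^2-\frac1\eta-u_a\Big).$$

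*Step 3.* Put $Z=(z,u)$, and let $J$ be the rotation field $J(z,u)=((\mathrm i\omega_kz_k)_k,0)$. Then

$$\dot Z=JZ+\delta X_\delta(Z,w),$$

where $X_\delta$ converges locally uniformly to a polynomial field $X_0$. The difference $X_0(Z,0)-\Phi(Z)$ is a sum of terms $Cz_{k'}z_{k''}$, each in a component whose index $k$ differs from $k'+k''$. Here the components of $u$ have index $0$.

We remove these terms by the usual averaging substitution. Let $W(Z)$ be obtained by dividing each of them by $\mathrm i(k-k'-k'')\cdot\omega$, which is nonzero. Then

$$DW\cdot JZ-JW=\Phi(Z)-X_0(Z,0).$$

For small $\delta$, $\tilde Z=Z+\delta W(Z)$ is a change of coordinates on any fixed ball. In the slow time $\delta t$, the system becomes

$$\tilde Z'=\delta^{-1}J\tilde Z+\Phi(\tilde Z)+X_0(\tilde Z,w)-X_0(\tilde Z,0)+o(1),\qquad w'=\delta^{-1}\big(Aw+O(\delta)\big).\tag{18}$$

If the term $\delta^{-1}J\tilde Z$ is omitted, Lemma 2 with $H=0$ gives a model for small $\delta$. The omitted term is tangent to the torus orbits, so it annihilates $\pi$ and every defining function of this model. The same model therefore serves for (18).

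Finally, $u-\tilde u=O(\delta)$, while the margin in (M4) does not depend on $\delta$. Hence (M4) holds for the original output as well. Q.E.D.

## 6. PRELIMINARY 3

We now allow some vertices of a graph to be *marked*. A *reduction* is a sequence of the following operations.

* *Deletion* of an edge or a vertex.
* *Bypass* of a vertex $x$ of in-degree one or out-degree one. We delete $x$ and add the edge $j\to l$, if it is absent, for each path $j\to x\to l$ with $j\ne l$.
* *Contraction* of a directed cycle to one marked vertex. Loops are dropped and repeated edges are merged.

Bypasses and contractions preserve strong connectivity.

Put $q=9M$. We define four kinds of *basic graph*. Vertices are unmarked unless stated otherwise, and a *tail* is a directed path from the vertex $o$ through $2M$ further vertices.

* The *necklace* is the cycle $o\to1\to\dots\to10M\to o$, with the reverse edges $2j\to2j-1$ for $1\le j\le5M$.
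* The *chain* is $o\leftrightarrow1\leftrightarrow\dots\leftrightarrow q$, with $1,\dots,q$ marked, together with a tail.
* The *in-fan* is a path $0\to1\to\dots\to q-1\to o$, with $0$ marked and with an edge to $0$ from every other vertex of this path, together with a tail.
* An *out-fan* is a tree directed toward a marked root, with $q$ other vertices. The root has an edge to each of them and to $2M$ further vertices.

The next lemma is related to the star–comb lemma for digraphs (Reich, 2024). Our hypothesis concerns the excess, and we give a direct proof.

**LEMMA 5.** *There is an $r$, depending only on $M$, such that every strongly connected unmarked graph of excess at least $r$ reduces to a basic graph.*

*Proof.*

*Step 1.* Let $\Delta=(11M)^{11M}$. Suppose that a strongly connected graph has a vertex $x$ of in-degree or out-degree greater than $\Delta$, and has no marked vertex except possibly $x$. We show that it reduces to a basic graph.

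If the out-degree is large, keep only a spanning tree directed toward $x$ and the edges leaving $x$. Every other vertex now has out-degree one. Bypass those which are not out-neighbors of $x$. Then contract the two-cycle formed by $x$ and one of its children. We obtain a tree directed toward a marked root, with at least $\Delta$ other vertices, each receiving an edge from the root. This contains an out-fan.

If the in-degree is large, the reversed construction gives a tree directed away from a marked root, with at least $\Delta$ other vertices, each sending an edge to the root. If the tree has a path of length $11M$ from the root, we obtain the in-fan. Otherwise some vertex has at least $11M$ children. Bypassing the path from the root to that vertex gives a two-way star with $11M$ leaves, which contains an out-fan.

*Step 2.* Let $G$ be strongly connected with large excess, and suppose that it does not reduce to a basic graph. By Step 1, all its in-degrees and out-degrees are at most $\Delta$. Below, "many" means a number which tends to infinity with the excess, for fixed $M$.

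Call a vertex *branching* if its out-degree is at least two. The excess equals $\sum(\text{out-degree}-1)$, so there are many branching vertices. In a spanning tree directed away from a root, only branching vertices have several children, and none has more than $\Delta$. Hence some directed path $\Pi=(p_0,\dots,p_m)$ contains many branching vertices.

Take a directed path from $p_m$ to $p_0$ and cut it at its visits to $\Pi$. To each piece leading from $p_t$ to $p_s$ with $s<t$, associate the real interval $[s,t]$. These intervals cover $[0,m]$. Choose a minimal subcover $[s_j,t_j]$, $1\le j\le l$, ordered from left to right. Both sequences of endpoints increase strictly, consecutive intervals meet, and nonconsecutive intervals are disjoint. The $j$-th piece and the corresponding part of $\Pi$ form a directed cycle $C_j$. The pieces have disjoint interiors, which avoid $\Pi$.

Suppose that $l\ge2q+2M$. Contract the disjoint cycles $C_1,C_3,\dots,C_{2q-1}$. For even $j<2q$, the cycle $C_j$ supplies a path in each direction between two successive contracted vertices. The cycle $C_{2q}$ supplies a path in each direction between the last contracted vertex and $o=p_{t_{2q}}$. All these paths have disjoint interiors, and at least $2M$ vertices of $\Pi$ follow $o$. Deletions and bypasses now give the chain, a contradiction.

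Therefore $l<2q+2M$, and one of these cycles, say $C$, contains many branching vertices.

*Step 3.* Each branching vertex of $C$ sends an edge which does not belong to $C$. If more than $\Delta^2$ of these edges ended outside $C$, they would have more than $\Delta$ distinct heads. We could then contract $C$ and apply Step 1. So $C$ has many chords and, since degrees are bounded, many chords with pairwise distinct endpoints.

Number the vertices of $C$ in order along $C$, and associate with each chord the interval between its endpoints. By Ramsey's theorem, we can select $\Delta+1$ chords, all increasing or all decreasing, whose intervals are either pairwise intersecting or pairwise disjoint. Delete everything except $C$ and these chords.

If the intervals intersect pairwise, all left endpoints precede all right endpoints. Thus $C$ splits into two arcs, one containing the starting points of the chords and the other their heads. The vertices of the first arc have in-degree one. Bypass all of them except the first, which acquires out-degree greater than $\Delta$. Step 1 applies.

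If the intervals are disjoint and the chords increase, each chord skips at least one vertex. Contract the cycle which follows $C$ but takes all these shortcuts. The new vertex has out-degree greater than $\Delta$, and Step 1 applies again.

If the intervals are disjoint and the chords decrease, keep $5M$ of the chords. Choose a vertex $o$ outside their intervals, and bypass all vertices other than $o$ and their endpoints. This gives the necklace.

Each case contradicts our assumption on $G$. Q.E.D.

## 7. PROOF OF THE THEOREMS

*Proof of Theorem 1.* An *ideal network* on a marked graph is a system

$$\dot v_i=-b_iv_i+\sum_{j\to i}a_{ij}\varphi_j(v_j),\qquad \dot u_a=-\lambda u_a+\sum_jA_{aj}\varphi_j(v_j)+A_{a0},\tag{19}$$

where $\lambda>0$, $\varphi_j=f_{\delta_j}$ with $\delta_j\ge0$, and zero weights are allowed. At an unmarked vertex we require $b_j>0$. At a marked vertex we require $\delta_j=0$, but $b_j$ may be any real number. A unit with $\delta_j=0$ is *linear*. A graph is *good* if some ideal network on it simulates $F$.

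*Step 1. A graph which reduces to a good graph is good.*

It suffices to undo one operation. A deleted edge receives weight zero. A deleted vertex becomes an uncoupled unit $\dot v=-v$, and Lemma 2 applies.

A bypassed vertex $x$ becomes a fast linear unit. If its only incoming edge is $j\to x$, put

$$\dot v_x=\Lambda(\varphi_j(v_j)-v_x),$$

and move the weight of each added edge $j\to l$ to $x\to l$. If its only outgoing edge is $x\to l$, give that edge weight one and put

$$\dot v_x=\Lambda\Big(\sum_ja_{lj}\varphi_j(v_j)-v_x\Big),$$

where the sum is over the added edges. In both cases Lemma 2 applies.

Suppose that a cycle $1\to\dots\to m\to1$ was contracted to a vertex with equation $\dot v_*=-bv_*+\sum_ja_{*j}\varphi_j(v_j)$. Assign each term of the sum to a vertex of the cycle which receives an edge from $j$. Let $e_i$ be the total assigned to $i$. Use linear units with

$$\dot v_i=\Lambda(v_{i-1}-v_i)-bv_i+me_i\qquad(i\bmod m).$$

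Their decay rate $\Lambda+b$ is positive for large $\Lambda$, and their mean obeys the equation of $v_*$. The vector $w$ of deviations from the mean obeys $\dot w=\Lambda Aw+O(1)$, where $A$ is the cyclic shift minus the identity. This matrix is stable on vectors of mean zero. Wherever $v_*$ was used by another unit, use a $v_i=v_*+w_i$ which has the required edge. Lemma 2 applies with $H=0$.

*Step 2. The basic graphs are good.*

We implement (14), with the vertex $o$ carrying $y$. We first supply the linear filter and then the squares $y_j^2$.

We use a standard fact (Kailath, 1980). Suppose that a $q$-dimensional linear system with one input and one output has transfer function $R/Q_3$, where $R$ and $Q_3$ are coprime and $\deg R<\deg Q_3=q$. Then a linear change of state transforms it into

$$Q_3(\partial)\xi=\text{input},\qquad \text{output}=R(\partial)\xi.$$

By Lemma 1, such a system can replace $Q_2(\partial)\xi=f(y)$ whenever $(R,Q_3)$ is close enough to $(1,Q_2)$. A nonzero constant factor in $R$ is absorbed in the outgoing weights.

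*Necklace.* We use inner taps, placed at the vertices $1,3,\dots,2M-1$. The vertices $2,4,\dots,2M$ are reserved for relays. Write $Q_1$ as a product of $4M$ real factors $(s+b)^2-\beta$ with $b>0$. Each of the remaining $4M$ two-cycles realizes the reciprocal of one factor, by

$$\dot v=-bv+\beta v'+\text{input},\qquad \dot v'=-bv'+v,\qquad \text{output}=v'.$$

Their cascade has transfer function $1/Q_1$, and so it is linearly equivalent to $Q_1(\partial)\xi=y_M$.

*Chain.* We use series taps, placed at the odd vertices of the tail. Its even vertices are reserved for relays.

Consider pairs $(R,Q_3)$ with $Q_3$ monic of degree $q$ and $\deg R=q-1$. For a dense set of such pairs, the degree falls by exactly one at each step of Euclid's algorithm, down to a nonzero constant. Indeed, this asks for the nonvanishing of finitely many rational functions of the coefficients, and it holds for every fraction of the form (20) below. Choose such a pair close to $(1,Q_2)$. It is coprime, and

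$$\frac{R(s)}{Q_3(s)}=\cfrac{\beta_0}{s-a_1-\cfrac{\beta_1}{s-a_2-\cdots-\cfrac{\beta_{q-1}}{s-a_q}}}\qquad(\beta_j\neq0).\tag{20}$$

This is the transfer function from $f(y)$ to $v_1$ in the system

$$\dot v_1=a_1v_1+\beta_1v_2+\beta_0f(y),\qquad \dot v_j=a_jv_j+\beta_jv_{j+1}+v_{j-1}\quad(2\le j\le q),$$

where the term in $v_{q+1}$ is omitted. The numbers $a_j$ are allowed because these vertices are marked.

*Out-fan.* Call the root $0$, and let $o$ be a leaf of the tree. Give the other $q-1$ nonroot vertices of the tree distinct rates $b_j>0$. Make them and the root linear, with

$$\dot v_j=b_j\Big(-v_j+c_jv_0+\sum_{l\text{ child of }j}\varphi_l(v_l)\Big),\qquad \dot v_0=c_0v_0+\sum_{l\text{ child of }0}\varphi_l(v_l).$$

Let $S_j(s)$ be the product of the factors $(1+s/b_l)^{-1}$ over the path from $j$ to the root, the root excluded, and let $S_0=1$. If $p$ is the parent of $o$, the transfer function from $f(y)$ to $v_0$ is

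$$\frac{S_p(s)}{s-c_0-\sum_{j\neq0}c_jS_j(s)}.\tag{21}$$

Put $R_0(s)=\prod_j(s+b_j)$. For $j\neq0$, the function $S_j$ has a pole at $-b_j$, and its other poles belong to vertices nearer the root. So these $q-1$ functions form a basis of the strictly proper fractions with denominator $R_0$. We can therefore choose $c_0$ and the $c_j$ to make the denominator of (21) equal to $Q_2/R_0$.

Then (21) is a nonzero constant times $R/Q_2$, where $R$ is the product of the factors $1+s/b_j$ which do not occur in $S_p$. For large rates, $R$ is close to $1$ and coprime to $Q_2$. The root now carries a multiple of $R(\partial)\xi$. It feeds $o$, and it feeds parallel taps at $M$ of the $2M$ further vertices.

*In-fan.* Apply the preceding construction to a path and transpose its linear part. Transposition reverses the edges and exchanges the input with the output, but does not change the transfer function. We use series taps on the tail, as for the chain.

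*The squares.* For inner and series taps, replace $y_j$ by $f_\gamma(y_j)$ in the input of the next stage, if there is one. Replace $y_j^2$ in the output equation by $(f_\gamma(y_j)-y_j)/\gamma$. By (13) and Lemma 1, the model persists for small $\gamma>0$. Fix $\gamma$. At the reserved vertex after tap $j$, put a relay

$$\dot y_j'=\Lambda(y_j-y_j')$$

with output function $f_\gamma$, and replace $f_\gamma(y_j)$ by $f_\gamma(y_j')$ everywhere. Lemma 2 applies.

For parallel taps, make the same replacement in the output equation. Let $y_j'$ be one of the $M$ unused vertices, with the same rate and input as $y_j$ and with output function $f_\gamma$. The difference $w_j=y_j'-y_j$ obeys $\dot w_j=-\lambda_jw_j$, so the last sentence of Lemma 2 applies.

In every case we have obtained an ideal network which simulates $F$.

*Step 3.* Take $r$ from Lemma 5. By Steps 1 and 2, the unmarked graph $G$ of the theorem is good. By Lemma 1, we may make every $\delta_j$ positive and every edge weight nonzero. The substitution

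$$h_j=\theta+c_\sigma\delta_jv_j$$

turns $\varphi_j(v_j)$ into a nonconstant affine function of $\sigma(h_j)$. It therefore turns (19) into a network (1)–(2) wired by $G$. After a rescaling of time, this network has a model, which gives (3). Lemma 1 gives the persistence under changes of the parameters.

The number $r$ depends only on $M$. The assertion about polynomials thus follows from Lemma 3. Q.E.D.

**REMARKS.** Only the unit $o$ uses its nonlinearity to generate the dynamics. The units $y_j'$ use theirs to measure the powers of the oscillations for the output. All other hidden units work in a nearly linear range. The number $r$ does not depend on $\sigma$.

*Proof of Theorem 2.* Repeat the proof of Lemma 4 without the taps and without $u$. It shows that

$$(P_\delta+\kappa)(\partial)\,y=\kappa f_{\delta/\kappa}(y)$$

simulates $F$, with $\pi_a=(|z_{e_a}|^2-1)/\eta+O(\delta)$ on $U$. Here $z_{e_a}$ is a linear function of the state. Take $\theta+c_\sigma(\delta/\kappa)y$ as the new unknown, rescale time, and divide by the coefficient of $\sigma$. This gives (4), with $Q$ stable. For small $\delta$, the output $(|z_{e_a}|^2-1)/\eta$ satisfies (3). Q.E.D.

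*Proof of Corollary 1.* Let $\chi$ be a smooth function with compact support in $O$, equal to one near the given compact set. The field $\chi F-(1-\chi)x$ is inward on a large ball, where it has a Lipschitz constant $L>0$. Apply Theorem 1 to it with tolerance $\varepsilon'$, and start the network at $\iota(x(0))$. By Gronwall's inequality,

$$|u(t)-x(t)|\le\varepsilon'+\varepsilon'(e^{LT}-1)/L\qquad(0\le t\le T),$$

which is less than $\varepsilon$ for small $\varepsilon'$.

For a continuous curve, first approximate it by a polynomial curve $p(t)$. Apply the result to the system $\dot x=p'(s)$, $\dot s=1$, and discard the output unit for $s$. Q.E.D.

*Proof of Theorem 3.* Choose a smooth inward field on a ball in $\mathbf R^3$ which contains the suspension of the horseshoe map (Smale, 1967). It has a transverse disc $\Sigma$ and two disjoint closed rectangles $R_0,R_1\subset\Sigma$ on which the first return map $\phi$ is defined. Say that a path in a rectangle *crosses* it if it joins the two ends in the expanding direction. The horseshoe has the following property for some $c>0$: a path in $\Sigma$ which is uniformly $c$-close to the $\phi$-image of a crossing path contains subpaths crossing $R_0$ and $R_1$.

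Take $\varepsilon$ small. By Gronwall's inequality, every curve with $|\dot x-F(x)|<\varepsilon$ starting in $R_0\cup R_1$ first returns to $\Sigma$ transversally, within $c$ of $\phi(x(0))$. Its return time is bounded above and below, and $|F|>2\varepsilon$ along the way.

Suppose that a network satisfies the conclusion of Theorem 1. On the compact set $U_0=U\cap\pi^{-1}(R_0\cup R_1)$, it has a continuous first return map $\hat\phi$ to $\pi^{-1}(\Sigma)$. Start with the $\iota$-image of a crossing path and pass repeatedly to subpaths. This gives a point whose successive returns lie over $R_0$ and $R_1$ in any prescribed order. Choose an order which is not eventually periodic.

The $\omega$-limit set of this point contains no equilibrium, because $|\tfrac d{dt}\pi(v)|\ge\varepsilon$ on it. Nor is it a periodic orbit. Such an orbit would meet $U_0$ in finitely many points, by transversality. The returns would then have a finite limit set and would converge to a cycle of $\hat\phi$, so their order would be eventually periodic.

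We now use the theorem of Mallet-Paret and Smith (1990). It concerns $C^1$-systems $\dot h_i=\psi_i(h_i,h_{i-1})$ on $\mathbf R^m$, with indices modulo $m$, in which each $\partial\psi_i/\partial h_{i-1}$ has a strict constant sign. It states that the $\omega$-limit set of a bounded solution contains an equilibrium or is a periodic orbit. For $m=2$, this is the Poincaré–Bendixson theorem.

The hidden units of a ring form such a system when $\sigma'>0$, with or without self-connections. On a bounded complete orbit, the stable linear equation (2) determines $u$ uniquely from $h$, and $u$ is constant or periodic when $h$ is. So the same alternative holds for the whole network, which is a contradiction. Q.E.D.

## 8. CONCLUSIONS

We have shown that a continuous time recurrent network, with free weights, time constants and constant inputs, can approximate a given dynamical system on every strongly connected graph of sufficiently large excess. The construction does not depend on a layer of many nonlinear units. One neuron mixes the frequencies of a linear filter, and every such graph can implement that filter. In particular, the argument for Theorem 3 shows that there is one absolute bound on the excess above which every strongly connected graph supports chaotic trajectories for an open set of parameters.

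These are existence theorems. The bound on $r$ is very large, and the parameters span many scales. We have not treated wirings with prescribed signs, for which Smillie's theorem already gives an obstruction. We have also not decided the case of large graphs with small positive excess, the simplest being a long ring with one extra connection.

## REFERENCES

Baird, B. (1989). A bifurcation theory approach to the programming of periodic attractors in network models of olfactory cortex. *Advances in Neural Information Processing Systems*, **1**, 459–467.

Choi, Y., & LeBlanc, V. G. (2005). Toroidal normal forms for bifurcations in retarded functional differential equations I: Multiple Hopf and transcritical/multiple Hopf interaction. arXiv:math/0505392.

Funahashi, K. (1989). On the approximate realization of continuous mappings by neural networks. *Neural Networks*, **2**, 183–192.

Funahashi, K., & Nakamura, Y. (1993). Approximation of dynamical systems by continuous time recurrent neural networks. *Neural Networks*, **6**, 801–806.

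Hirsch, M. W. (1989). Convergent activation dynamics in continuous time networks. *Neural Networks*, **2**, 331–349.

Kailath, T. (1980). *Linear systems*. Englewood Cliffs, NJ: Prentice-Hall.

Korzukhin, M. D. (1967). In *Oscillatory processes in biological and chemical systems* (in Russian). Moscow: Nauka.

Magen, R., Joshi, N., & Vardi, G. (2026). The surprising expressivity of a single neuron with autoregressive chain-of-thought. arXiv:2610.17283.

Mallet-Paret, J., & Smith, H. L. (1990). The Poincaré–Bendixson theorem for monotone cyclic feedback systems. *Journal of Dynamics and Differential Equations*, **2**, 367–421.

Metelmann, A., & Clerk, A. A. (2015). Nonreciprocal photon transmission and amplification via reservoir engineering. *Physical Review X*, **5**, 021025.

Poláčik, P. (1991). Complicated dynamics in scalar semilinear parabolic equations in higher space dimension. *Journal of Differential Equations*, **89**, 244–271.

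Reich, F. (2024). A star-comb lemma for finite digraphs. Preprint.

Smale, S. (1967). Differentiable dynamical systems. *Bulletin of the American Mathematical Society*, **73**, 747–817.

Smillie, J. (1984). Competitive and cooperative tridiagonal systems of differential equations. *SIAM Journal on Mathematical Analysis*, **15**, 530–534.

Stelzer, F., & Yanchuk, S. (2020). Emulating complex networks with a single delay differential equation. arXiv:2012.12222.

Talpir, T., & Schneidman, E. (2026). Identifying structural design principles shaping the computational abilities of recurrent neural networks. arXiv:2606.23874.

Vakulenko, S. (2002). Complexité dynamique des réseaux de Hopfield. *Comptes Rendus Mathématique*, **335**, 639–642.

Vakulenko, S., & Radulescu, O. (2011). Flexible and robust patterning by centralized gene networks. arXiv:1110.4724.
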